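\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\move}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title[Axiomatizing sequential composition and union]{A complete axiomatization of sequential composition and union of propositional logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sequential composition of propositional Horn programs is neither associative nor left-distributive over union. This paper determines the laws that it does satisfy. We show that the identities in composition, union, the empty program and the unit program which hold over all finite alphabets have an explicit finite basis and can be recognized in polynomial time. The same basis is complete for multirelations under union and Peleg's composition. Polynomial-time decidability persists when the least model operator is added. For composition alone, the valid inclusions are exactly those of the Tamari order, so that no nontrivial identity holds.
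\end{abstract}
\maketitle

\section{Introduction}

Logic programs are a standard formal model of reasoning with rules, and it is an old aim of \textbf{modular logic programming} to calculate with them as one calculates with numbers or regular expressions \citep{OKeefe85,Bugliesi94}. Such a calculus needs operations that build programs from programs, and it needs laws that say when two expressions denote the same program.

For propositional Horn programs, \citet{Antic20} proposed an algebra whose operations are union and a syntactic sequential composition, and whose constants are the empty program $\emptyset$ and the unit program $1$. He showed that composition represents the immediate consequence operator, is monotone, distributes over union from the right, and has $1$ as a unit and $\emptyset$ as a left zero. He also showed that associativity and left-distributivity fail. The same operation is known in program logic as the composition of multirelations due to \citet{Peleg87}, and many sound laws have been collected there \citep{FS15,FS16,FKST17}. We know of no completeness or decidability theorem for this algebra in either setting.

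The \textbf{purpose of this paper} is to find all of its laws. A law is called \emph{valid} if it holds for all programs over all finite alphabets.

Our \textbf{motivation} is that the semantics of programs cannot settle this question. Immediate consequence operators compose associatively, so they do not see brackets. A syntactic composition is useful because it separates programs with the same operator, and to calculate with it one has to know when brackets may be moved.

We obtain the following \textbf{main results}.
\begin{enumerate}
\item The valid identities in $\circ,\cup,\emptyset,1$ are finitely based (Theorem~\ref{thm:main}). To the laws recorded by Anti\'c one has to add only
\[
(PQ)R\subseteq P(QR),\qquad (PQ)I^\ast=P(QI^\ast),\qquad (PI^\ast)Q=P(I^\ast Q),
\]
where $I$ is an interpretation and $I^\ast=1\cup I$. The basis is also complete for multirelations in the same signature (Corollary~\ref{cor:multi}).

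\item Validity of these identities is decidable in polynomial time (Theorem~\ref{thm:main}). This remains true if terms may contain the least model operator (Theorem~\ref{thm:omega}).

\item An inclusion between two bracketed products of variables is valid iff it holds in the Tamari order. Hence the identities in $\circ,1$ which hold for all programs are just those which hold in all unital magmas (Corollary~\ref{cor:tamari}).
\end{enumerate}

The central step is a splitting lemma (Lemma~\ref{lem:split}). Roughly, if every computation of one sequence of factors can be reproduced by a second sequence, then each boundary between factors of the second corresponds to a single boundary in the first. This is not evident, because the second sequence may treat different body atoms at different times, and may exchange the tasks of two derivations which meet in an atom. Such exchanges do produce further laws in the presence of the Kleene star (Example~\ref{exa:star}), which our theorems do not cover.

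\section{Preliminaries}

This section fixes the notation for programs and for the terms in which laws are written.

\subsection{Propositional Logic Programs}

A \emph{program} over a finite alphabet $A$ is a set of \emph{rules} $a\leftarrow B$ with \emph{head} $a\in A$ and \emph{body} $B\subseteq A$. A \emph{fact} $a\leftarrow\emptyset$ is identified with the atom $a$, so that every \emph{interpretation} $I\subseteq A$ is a program. A program is \emph{proper} if it has no facts. The \emph{sequential composition} of \citet{Antic20} is
\begin{equation}\label{equ:comp}
PR=P\circ R=\Big\{a\leftarrow\bigcup_{b\in B}C_b\;\Big|\;a\leftarrow B\in P,\text{ and } b\leftarrow C_b\in R\text{ for each }b\in B\Big\}.
\end{equation}
Exactly one rule of $R$ is chosen for each body atom. The \emph{unit program} is $1=\{a\leftarrow a\mid a\in A\}$. For an interpretation $I$, the program $PI$ is the interpretation consisting of the heads of the rules of $P$ with body contained in $I$. In particular, $P\emptyset$ is the set of facts of $P$. The \emph{least model} $P^\omega$ is the least interpretation $I$ with $PI\subseteq I$. It satisfies $PP^\omega=P^\omega$.

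\subsection{Terms and Strings}

\emph{Terms} are built from variables and the constants $\emptyset,1$ by $\cup$ and $\circ$. An \emph{assignment} consists of a finite alphabet and a program over it for each variable. When the assignment is clear, we do not distinguish a term from its value. An inclusion $s\subseteq t$ abbreviates the identity $s\cup t=t$, and an identity is \emph{valid} if it holds under all assignments. An induction on terms gives:

\begin{fact}\label{fact:local}
Let $D$ be a set of atoms such that every assigned rule with head in $D$ has its body in $D$. Then the rules of a term $t$ with head in $D$ form the value of $t$ under the restriction of the assignment to $D$. In particular, a disjoint union of finitely many assignments refutes every identity refuted by one of them.
\end{fact}

A \emph{string} is a finite sequence $\Gamma=(t_1,\ldots,t_k)$ of terms. We write $\eps$ for the empty string and $(\Gamma,\Delta)$ for concatenation, and we regard a term as a string of length one. Let $\#\Gamma$ be the number of variable occurrences in $\Gamma$, and put
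\[
\Pi(\Gamma):=(\cdots((t_1t_2)t_3)\cdots)t_k,\qquad f(\Gamma):=t_1(t_2(\cdots(t_k\emptyset)\cdots)),
\]
with $\Pi(\eps):=1$ and $f(\eps):=\emptyset$. The \emph{moves} between strings are
\[
(1,\Gamma)\move\Gamma,\qquad (u\cup v,\Gamma)\move(u,\Gamma),\qquad (u\cup v,\Gamma)\move(v,\Gamma),\qquad (uv,\Gamma)\move(u,v,\Gamma).
\]
A string is \emph{nullable} if zero or more moves lead from it to $\eps$. Its \emph{branches} are the strings $(x,\Sigma)$, with $x$ a variable, to which zero or more moves lead. For example, $(x\cup 1)(yz)$ has the branches $(x,yz)$ and $(y,z)$.

Let $w$ be an occurrence of a subterm in the entry $t_i$ of $\Gamma$. The \emph{continuation} of $w$ lists the right factors $v$ of those subterms $uv$ of $t_i$ for which $w$ lies in $u$, innermost first, and then $t_{i+1},\ldots,t_k$. The \emph{stack} of $w$ is $w$ followed by its continuation. The stacks of $\Gamma$, together with $\eps$, are closed under moves and under deletion of the first entry. Thus every branch $(x,\Sigma)$ of $\Gamma$ is a stack, and $\#\Sigma<\#\Gamma$.

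\section{The Axioms}

In the following list, $I$ abbreviates the term $z\emptyset$ and $I^\ast$ abbreviates $1\cup I$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item Union is associative, commutative and idempotent, with unit $\emptyset$.
\item $1x=x$, \ $x1=x$ \ and \ $\emptyset x=\emptyset$.
\item $(x\cup y)z=xz\cup yz$.
\item $xy\subseteq x(y\cup z)$.
\item $(xy)z\subseteq x(yz)$.
\item $(xy)I=x(yI)$.
\item $(xy)I^\ast=x(yI^\ast)$.
\item $(xI^\ast)y=x(I^\ast y)$.
\end{enumerate}
We write $s\approx t$ if $s=t$ follows from these axioms in equational logic, and $s\leq t$ if $s\subseteq t$ does.

\begin{theorem}\label{thm:main}
An identity $s=t$ between terms in $\circ,\cup,\emptyset,1$ holds for all programs over all finite alphabets iff $s\approx t$. Whether it holds can be decided in time polynomial in the sizes of $s$ and $t$.
\end{theorem}

The proof is completed in \S\ref{sec:complete}. We begin with its easy direction.

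\begin{proposition}\label{prop:sound}
The axioms are valid.
\end{proposition}
\begin{proof}
Axioms (A1)--(A4) are immediate from \eqref{equ:comp}. A rule of $(PQ)R$ arises from $a\leftarrow B\in P$, rules $b\leftarrow C_b\in Q$ for $b\in B$, and rules $c\leftarrow D_c\in R$ for $c\in C:=\bigcup_bC_b$. Then $b\leftarrow\bigcup_{c\in C_b}D_c$ belongs to $QR$ for every $b$, which gives (A5). With the same notation, each side of (A6) consists of the atoms $a$ for which the choices can be made with $C\subseteq I$. Each side of (A7) consists of the rules $a\leftarrow C'$ with $C-I\subseteq C'\subseteq C$ for some choice. Finally, $I^\ast Q=Q\cup I$. So each side of (A8) is obtained by deleting some atoms of $I$ from a body of $P$ and resolving the other atoms with $Q$.
\end{proof}

By (A3) and (A4), composition is monotone in both arguments with respect to $\leq$. Repeated use of (A5) gives
\begin{equation}\label{equ:group}
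\Pi(u,\Gamma)\leq u\,\Pi(\Gamma).
\end{equation}

Call $d$ a \emph{fact term} if $d\approx d\emptyset$, and then put $d^\ast:=1\cup d$. Any fact term may play the role of $I$ in (A6)--(A8). Clearly $\emptyset$ is a fact term. If $d$ is one, then so is $ud$, since $(ud)\emptyset\approx u(d\emptyset)\approx ud$. Hence every $f(\Gamma)$ is a fact term. From $d\approx d\emptyset\leq dy\approx(d\emptyset)y\leq d(\emptyset y)\approx d$ we obtain
\begin{equation}\label{equ:leftzero}
dy\approx d\quad\text{and}\quad d^\ast y\approx d\cup y\qquad\text{for every fact term $d$.}
\end{equation}

\begin{lemma}\label{lem:expand}
Let $\nu$ be $1$ if $\Gamma$ is nullable and $\emptyset$ otherwise. With $(x,\Sigma)$ ranging over the branches of $\Gamma$,
\begin{align}
\Pi(\Gamma)&\approx\nu\cup\bigcup\Pi(x,\Sigma),\label{equ:expandPi}\\
f(\Gamma)&\approx\bigcup x\,f(\Sigma).\label{equ:expandf}
\end{align}
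\end{lemma}
\begin{proof}
This is clear if $\Gamma$ is empty or begins with a variable. Otherwise, (A2) and (A3) give $\Pi(\Gamma)\approx\bigcup_{\Gamma\move\Gamma'}\Pi(\Gamma')$, and with (A6) they give $f(\Gamma)\approx\bigcup_{\Gamma\move\Gamma'}f(\Gamma')$. Every move removes a symbol, so induction applies.
\end{proof}

\section{Positive Terms}\label{sec:positive}

A term or string is \emph{positive} if $\emptyset$ does not occur in it. All terms and strings in this section are positive. For later use we let the variables carry a preorder $\preceq$. An assignment $x\mapsto P_x$ is \emph{admissible} if every $P_x$ is proper and $x\preceq y$ implies $P_x\subseteq P_y$.

\subsection{Blocks}

\begin{definition}\label{def:cover}
We define $\Gamma\lhd t$, for a string $\Gamma$ and a term $t$, by recursion on $\#\Gamma$. It means:
\begin{enumerate}[label=(\roman*)]
\item if $\Gamma$ is nullable, then so is $t$; and
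\item for every branch $(x,\Sigma)$ of $\Gamma$ there are a branch $(y,t_1,\ldots,t_k)$ of $t$ with $x\preceq y$, and a division $\Sigma=(\Sigma_1,\ldots,\Sigma_k)$ into consecutive, possibly empty blocks, such that $\Sigma_j\lhd t_j$ for all $j$.
\end{enumerate}
Here a branch $(y)$ of $t$ is read as $(y,1)$, so that $k\geq1$.
\end{definition}

\begin{theorem}\label{thm:positive}
For positive terms $s$ and $t$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $s\subseteq t$ holds under all admissible assignments;
\item $s\lhd t$;
\item $s\subseteq t$ follows from (A1)--(A5) and the hypotheses $x\subseteq y$ for $x\preceq y$, where the variables in the hypotheses are treated as constants.
\end{enumerate}
\end{theorem}

\begin{example}\label{exa:collision}
The only branch of $x(y\cup z)$ is $(x,y\cup z)$, and the only branch of $(x(1\cup y))(1\cup z)$ is $(x,1\cup y,1\cup z)$. The entry $y\cup z$ would have to go into one of two blocks. If $\preceq$ is equality, it fits into neither. Indeed, for
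\[
P=\{a\leftarrow b,c\},\qquad Q=\{b\leftarrow c\},\qquad R=\{c\leftarrow d\},
\]
the rule $a\leftarrow c,d$ belongs to $P(Q\cup R)$ but not to $(P(1\cup Q))(1\cup R)$. In the latter product, the atom $c$ obtained from $b$ collides with the atom $c$ that is still waiting to be resolved.
\end{example}

The hard implication is (a)$\Rightarrow$(b). To prove it we have to force such collisions systematically.

\subsection{Runs}

We describe a computation first without atoms. It consists of finitely many \emph{tokens} and \emph{steps}. A step \emph{consumes} one token, \emph{produces} a possibly empty set of new tokens, and is labelled by an occurrence of a variable.

\begin{definition}\label{def:run}
A \emph{run of a term} from a token $p$, and its set of \emph{final} tokens, are defined recursively.
\begin{itemize}
\item A run of a variable occurrence is a single step with this label which consumes $p$. The tokens it produces are final.
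\item A run of $1$ has no step, and $p$ is final.
\item A run of $u\cup v$ is a run of $u$ or a run of $v$.
\item A run of $uv$ is a run of $u$ together with disjoint runs of $v$, one from each final token of the run of $u$. Its final tokens are those of the runs of $v$.
\end{itemize}
The \emph{snapshots} of a run are its set of final tokens and the snapshots of the runs from which it is assembled.

A \emph{run of a string} $(t_1,\ldots,t_k)$ starts from a finite set $C_0$ of \emph{initial} tokens. For $i=1,\ldots,k$, its \emph{stage} $i$ consists of disjoint runs of $t_i$, one from each token of $C_{i-1}$, and $C_i$ is the set of their final tokens. The sets $C_0,\ldots,C_k$ are the \emph{cuts}, and the tokens in $C_k$ are final. The snapshots are the cuts and the snapshots of the constituent runs.
\end{definition}

Every token is either initial or produced by exactly one step, and it is either final or consumed by exactly one step. It lies in $C_i$ iff it is initial or produced in a stage $\leq i$, and is not consumed in a stage $\leq i$.

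The \emph{continuation} of a step is that of its label, and its \emph{rank} is the number of variable occurrences in the continuation. Therefore
\begin{equation}\label{equ:rank}
\text{a step which consumes a token produced by $e$ has smaller rank than $e$.}
\end{equation}

A \emph{thread} is a run with one initial token in which every step produces exactly one token. By induction on terms, every positive string has a thread, and it has a thread through any prescribed variable occurrence. Choosing the last occurrence, we see that a string which contains a variable has a thread whose last step has rank $0$.

\begin{lemma}\label{lem:surgery}
The following operations turn runs of $\Gamma$ into runs of $\Gamma$.
\begin{enumerate}
\item \emph{Juxtaposition:} take the disjoint union of two runs. Tokens from different parts share no snapshots other than cuts.
\item \emph{Pruning:} let $X$ be a set of tokens which, together with a token produced by a step, contains the token consumed by that step. Delete the tokens outside $X$ and the steps consuming them. Two remaining tokens share a snapshot only if they did before.
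\item \emph{Grafting:} given a step $e$ and a run $\rho'$ of its continuation on new tokens, add $\rho'$ and let $e$ also produce the initial tokens of $\rho'$. Two old tokens, or two tokens of $\rho'$, share a snapshot only if they did before.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) is immediate. Item (2) follows by induction on terms, as a step may produce any set of tokens. For (3), let $(v_1,\ldots,v_l)$ be the continuation of $e$, and let $C'_0,\ldots,C'_l$ be the cuts of $\rho'$. Pass outwards through the nested runs containing $e$, and then through the later stages. When $v_j$ is reached, the additional tokens to be continued are those of $C'_{j-1}$, and stage $j$ of $\rho'$ continues them. So each old snapshot is unchanged or is enlarged by one cut of $\rho'$, and all other snapshots are snapshots of $\rho'$.
\end{proof}

\subsection{Reruns}

A run is \emph{placed} by putting each token on an atom. For a step $e$, we then write $h(e)$ for the atom of the token it consumes, and $b(e)$ for the set of atoms of the tokens it produces. We require two conditions:
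\begin{itemize}
\item \emph{no collision}: distinct tokens which share a snapshot lie on distinct atoms;
\item \emph{acyclicity}: in some linear order of the atoms, $h(e)$ precedes every atom of $b(e)$, for all $e$.
\end{itemize}

\begin{definition}
Let $\rho$ be a placed run of $\Gamma$. A \emph{$\Delta$-rerun} of $\rho$ is a placed run $\sigma$ of $\Delta$ with the same tokens on the same atoms, the same initial tokens and the same steps, such that each step
\begin{itemize}
\item produces the same tokens in $\sigma$ as in $\rho$,
\item consumes a token on the same atom in $\sigma$ as in $\rho$, and
\item is labelled by variables $x$ in $\rho$ and $y$ in $\sigma$ with $x\preceq y$.
\end{itemize}
We write $\Gamma\Vdash\Delta$ if every placed run of $\Gamma$ has a $\Delta$-rerun.
\end{definition}

A step need not consume the same \emph{token} in the two runs. This is the exchange of tasks mentioned in the introduction. If two placed runs are juxtaposed on disjoint sets of atoms, then any rerun of the result can be pruned to a rerun of either part.

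\begin{lemma}\label{lem:rerun}
If $s\subseteq t$ holds under all admissible assignments, then every placed run of $s$ with one initial token has a $t$-rerun.
\end{lemma}
\begin{proof}
Let $\rho$ be such a run, let $a_0$ be the atom of its initial token, and let $T$ be the set of atoms of its final tokens. Introduce a new atom $m_e$, called a \emph{marker}, for each step $e$, and let $M$ be the set of markers. The assignment
\[
P_y:=\{h(e)\leftarrow b(e)\cup\{m_e\}\mid\text{the variable of $e$ is $\preceq y$}\}\cup\{m\leftarrow m\mid m\in M\}
\]
is admissible. For $m\in M$, every positive term has exactly one rule with head $m$, namely $m\leftarrow m$. Since $\rho$ has no collision, an induction along Definition~\ref{def:run} shows that $a_0\leftarrow T\cup M$ belongs to $s$. Hence it belongs to $t$.

Consider for the moment runs whose tokens lie on non-marker atoms, with collisions allowed. In such a run, a \emph{copy} of $e$ is a step which is tagged with $e$, consumes a token on $h(e)$, produces exactly one token on each atom of $b(e)$ and no others, and has a variable $\succeq$ that of $e$. We claim that for every positive term $u$ and every rule $a\leftarrow C$ of $u$ with $a\notin M$, there is such a run of $u$ from a token on $a$ with the following properties:
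\begin{enumerate}[label=(\roman*)]
\item its final tokens occupy exactly the atoms of $C-M$;
\item all its steps are copies, and $e$ is copied iff $m_e\in C$;
\item two tokens on the same atom which share a snapshot are both final, or are consumed by copies of the same step.
\end{enumerate}
This is clear for variables and $1$, and it passes to unions. For a product $uv$, let the rule arise from $a\leftarrow B$ in $u$ and rules $b\leftarrow C_b$ in $v$. Take a run for $a\leftarrow B$. For each $b\in B-M$ fix one run for $b\leftarrow C_b$, and append a duplicate of this run to every final token on $b$. Properties (i) and (ii) follow because $C_b=\{b\}$ for markers $b$. Property (iii) holds for the snapshots of the run of $u$, because its final tokens on a common atom are continued alike. It is inherited for the snapshots of the runs of $v$, and it is trivial for the new set of final tokens. This proves the claim.

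Let $\sigma$ be the run of $t$ obtained for $a_0\leftarrow T\cup M$. Let $n_e\geq1$ be the number of copies of $e$ in $\sigma$, and let $\varphi_a\geq[a\in T]$ be the number of its final tokens on $a$; here square brackets denote the truth value $0$ or $1$. Counting the tokens on $a$ in two ways gives
\[
[a=a_0]+\sum_{e:\,a\in b(e)}n_e=\varphi_a+\sum_{e:\,h(e)=a}n_e.
\]
The same count in $\rho$ gives this equation with $1$ in place of each $n_e$ and $[a\in T]$ in place of $\varphi_a$. By induction along the acyclic order, all $n_e$ on the left equal $1$. This forces $n_e=1$ on the right and $\varphi_a=[a\in T]$. Thus each step is copied exactly once, and final tokens lie on distinct atoms. By (iii), $\sigma$ has no collision. Finally, in both runs a non-initial token is determined by its atom and the step producing it. Identifying steps and tokens accordingly makes $\sigma$ a rerun of $\rho$.
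\end{proof}

\subsection{Splitting}

For $\Gamma=(s_1,\ldots,s_m)$, write $\Gamma_{\leq i}=(s_1,\ldots,s_i)$ and $\Gamma_{>i}=(s_{i+1},\ldots,s_m)$.

\begin{lemma}[Splitting]\label{lem:split}
If $\Gamma\Vdash(\Delta_1,\Delta_2)$, then $\Gamma_{\leq i}\Vdash\Delta_1$ and $\Gamma_{>i}\Vdash\Delta_2$ for some $i\in\{0,\ldots,m\}$.
\end{lemma}

The idea is to look at a step $e$ which the rerun performs within $\Delta_1$ and which is as far advanced as possible, first in $\Gamma$ and then in $\Delta_1$. We let $e$ put extra tokens on the atoms of a test run. To avoid collisions, the rerun must perform the whole test run within $\Delta_1$. It cannot use the extra tokens to do so, since that would lead to a step more advanced than $e$.

\begin{proof}
Put $\Delta=(\Delta_1,\Delta_2)$ and $n_i=\#\Gamma_{>i}$.

\smallskip\noindent\emph{Test runs.}
For each $i$, choose a placed run $\alpha_i$ of $\Gamma_{\leq i}$ which has no $\Delta_1$-rerun if such a run exists, and an arbitrary placed run otherwise. Choose a placed run $\beta_i$ of $\Gamma_{>i}$ in the same way with respect to $\Delta_2$. It suffices to find an $i$ for which both $\alpha_i$ and $\beta_i$ have the respective reruns. Juxtaposing a thread on new atoms preserves the absence of a rerun. So we may assume that $\beta_0$ has an initial token, and that $\alpha_i$ has a step whenever $\#\Gamma_{\leq i}>0$.

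Enlarge $\alpha_i$ to a placed run $\gamma_i$ of $\Gamma_{\leq i}$ as follows. Onto each step $r$ of positive rank, graft a thread whose last step has rank $0$, and put each token of the thread on a new atom of its own. The \emph{tail} of $r$ is the sequence $r=r_0,r_1,\ldots,r_l$ consisting of $r$ and the steps of this thread; we let $l=0$ if $r$ has rank $0$. When $\gamma_i$ is extended to a run of $\Gamma$, the last step of every tail has rank $n_i$.

\smallskip\noindent\emph{Gadgets.}
Let $e$ be a step of stage $i$ in a placed run of $\Gamma$. Its rank is at least $n_i$. We enlarge the run by the \emph{gadget of $e$}, which has three parts.
\begin{enumerate}[label=(G\arabic*)]
\item Take a duplicate of $\gamma_i$ on new atoms, continue each of its final tokens by a thread of $\Gamma_{>i}$, and juxtapose the resulting run of $\Gamma$.
\item For each atom of this duplicate which carries no final token of $\gamma_i$, graft a thread onto $e$ and put the initial token of the thread on that atom. Call this token a \emph{blocker}.
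\item If $e$ has rank $n_i$, graft onto $e$ a duplicate of $\beta_i$ on new atoms. This is possible because the continuation of $e$ then consists of variable-free terms followed by $\Gamma_{>i}$, and variable-free positive terms leave tokens untouched.
\end{enumerate}
Each non-initial token of a thread in (G1) or (G2) gets a new atom of its own. We call the steps of these threads \emph{exit steps}. The exit steps and the steps in (G3) have smaller rank than $e$.

The enlarged run is again placed. For acyclicity, list the old atoms first, then those of the duplicates, and then the remaining atoms of the threads. All new tokens lie on new atoms. By Lemma~\ref{lem:surgery}, no collision arises among the old tokens or within (G3). None arises within (G1), because the tokens of $\gamma_i$ which survive stage $i$ lie on distinct atoms. The only other tokens which share an atom are a blocker and a non-final token of $\gamma_i$. These lie in different parts of a juxtaposition, so they could share only a cut. But the blocker lies in no cut $C_j$ with $j<i$, and the other token lies in no cut $C_j$ with $j\geq i$.

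\smallskip\noindent\emph{Choice of a step.}
Let $\rho_0=\beta_0$, and obtain $\rho_{\ell+1}$ by adding a gadget for each step of $\rho_\ell$, one after another. Put $L=\#\Gamma\cdot\#\Delta$ and $\rho=\rho_L$. A gadget adds no token on an old atom, and hence no step which consumes a token on an old atom. So the atoms of each gadget still carry exactly the tokens described above.

By hypothesis, $\rho$ has a $\Delta$-rerun $\sigma$. It consists of a run $\sigma_1$ of $\Delta_1$ and a run $\sigma_2$ of $\Delta_2$, which meet in a cut $C$. Call the steps of $\sigma_1$ \emph{early} and those of $\sigma_2$ \emph{late}.

Suppose first that no step of $\rho_0$ is early. Then the initial tokens of $\beta_0$ pass through $\sigma_1$ without being consumed. There is such a token, so $\Delta_1$ has a run without steps from one token. As $\alpha_0$ is just a set of tokens on distinct atoms, it has a $\Delta_1$-rerun. Pruning $\sigma_2$ to the tokens of $\beta_0$ gives a $\Delta_2$-rerun of $\beta_0$. So $i=0$ works.

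Now suppose that $\rho_0$ has an early step. Let the \emph{weight} of a step be the pair
\[
(\text{its rank in }\rho,\ \text{its rank in }\sigma),
\]
ordered lexicographically. There are at most $L$ weights. Start with an early step of $\rho_0$. As long as possible, pass from the current step to an early step of smaller weight in the gadget added for it in the next round. This can be done at most $L-1$ times. We therefore reach an early step $e$ with a gadget such that
\begin{equation}\label{equ:minimal}
\text{no early step of this gadget has smaller weight than $e$.}
\end{equation}
Let $i$ be the stage of $e$ in $\rho$. From now on $\alpha_i$, $\gamma_i$ and $\beta_i$ denote the duplicates in this gadget. By \eqref{equ:minimal}, all its exit steps are late.

\smallskip\noindent\emph{All steps of $\gamma_i$ are early.}
We go through the atoms of $\gamma_i$ in acyclic order. Suppose that $k$ steps of $\gamma_i$ consume a token on the atom $a$. Then $a$ carries exactly $k+1$ tokens, the additional one being a final token of $\gamma_i$ or a blocker. Each of them is initial, or is produced by $e$, or is produced by a step of $\gamma_i$ which is early by induction. Since $\sigma$ has no collision, at most one of them lies in $C$. So at least $k$ of them are consumed in $\sigma$ by early steps. Apart from the $k$ steps of $\gamma_i$, only an exit step can consume a token on $a$, and it is late. Hence all $k$ steps are early.

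Since $e$ has stage $i$, we have $\#\Gamma_{\leq i}>0$, so $\gamma_i$ contains a tail. Its last step is early and has rank $n_i$ in $\rho$. By \eqref{equ:minimal}, the rank of $e$ in $\rho$ is therefore exactly $n_i$. In particular, part (G3) is present.

\smallskip\noindent\emph{The run $\beta_i$ has a $\Delta_2$-rerun.}
Its steps are late by \eqref{equ:minimal}. Its initial tokens are produced by the early step $e$, and thus lie in $C$. Its atoms carry no other tokens, and no other steps consume tokens on them. So $\sigma_2$ can be pruned to the tokens of $\beta_i$, and the result is a $\Delta_2$-rerun of $\beta_i$.

\smallskip\noindent\emph{The run $\alpha_i$ has a $\Delta_1$-rerun.}
Suppose that some step $r$ of $\alpha_i$ consumes a blocker in $\sigma$, and let $r=r_0,\ldots,r_l$ be its tail. By \eqref{equ:rank}, $r_0$ has smaller rank in $\sigma$ than $e$. For $j\geq1$, the atom $h(r_j)$ carries exactly two tokens, one produced by $r_{j-1}$ and one by $e$. Whichever of them $r_j$ consumes in $\sigma$, induction and \eqref{equ:rank} show that $r_j$ has smaller rank in $\sigma$ than $e$. But $r_l$ is early and has the same rank $n_i$ in $\rho$ as $e$. This contradicts \eqref{equ:minimal}.

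Thus, in $\sigma$, the steps of $\alpha_i$ are early and consume only tokens of $\alpha_i$. No other early step consumes such a token, since exit steps are late. So $\sigma_1$ can be pruned to the tokens of $\alpha_i$, and the result is a $\Delta_1$-rerun of $\alpha_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Proposition~\ref{prop:sound} gives (c)$\Rightarrow$(a).

For (b)$\Rightarrow$(c), we derive $\Pi(\Gamma)\subseteq t$ from $\Gamma\lhd t$ by induction on $\#\Gamma$. In the notation of Definition~\ref{def:cover}, the inclusion \eqref{equ:group} and the induction hypothesis yield
\[
\Pi(x,\Sigma)\subseteq\Pi\big(x,\Pi(\Sigma_1),\ldots,\Pi(\Sigma_k)\big)\subseteq\Pi(y,t_1,\ldots,t_k).
\]
Now apply \eqref{equ:expandPi} to $\Gamma$ and to $t$. Only (A1)--(A5) and the hypotheses have been used.

For (a)$\Rightarrow$(b), by Lemma~\ref{lem:rerun} it is enough to prove the following by induction on $\#\Gamma$: if every placed run of $\Gamma$ with one initial token has a $t$-rerun, then $\Gamma\lhd t$.

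Consider runs with one initial token. If $\Gamma$ begins with a non-variable, then by Definition~\ref{def:run} its runs are exactly those of the strings $\Gamma'$ with $\Gamma\move\Gamma'$, and they have the same snapshots. Hence $\Gamma$ has a run without steps iff it is nullable, and its other runs are exactly the runs of its branches. The same holds for $t$. This gives condition (i) of Definition~\ref{def:cover}.

Let $(x,\Sigma)$ be a branch of $\Gamma$. We claim that $\Sigma\Vdash\Theta$ for some branch $(y,\Theta)$ of $t$ with $x\preceq y$. If not, choose for each such branch a placed run of $\Sigma$ without a $\Theta$-rerun. Juxtapose these runs on disjoint atoms, and prefix a step labelled $x$ which consumes a token on a new atom and produces all their initial tokens. This is a placed run of $\Gamma$ with one initial token. A $t$-rerun of it is a run of some branch $(y,\Theta)$ and must begin with the prefixed step, so $x\preceq y$. Removing that step and pruning gives a $\Theta$-rerun of the run chosen for this branch, a contradiction.

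Write $\Theta=(t_1,\ldots,t_k)$, reading $\eps$ as $(1)$. Repeated use of Lemma~\ref{lem:split} divides $\Sigma$ into blocks with $\Sigma_j\Vdash t_j$. Since $\#\Sigma_j<\#\Gamma$, the induction hypothesis gives $\Sigma_j\lhd t_j$. This is condition (ii).
\end{proof}

\subsection{Products}

The \emph{Tamari order} on bracketed products of variables is the partial order generated by replacing subterms $(uv)w$ with $u(vw)$ \citep{Tamari62}.

\begin{corollary}\label{cor:tamari}
For terms $s,t$ built from variables by composition alone, $s\subseteq t$ is valid iff $s$ is below or equal to $t$ in the Tamari order. Every valid identity in $\circ,1$ follows from $1x=x=x1$. For each $n$ there is a program $P$ for which all bracketings of the $n$-fold product $P\circ\cdots\circ P$ are different programs.
\end{corollary}
\begin{proof}
Inclusions in the Tamari order are valid by (A5). Conversely, let $\preceq$ be equality, and suppose that $\Gamma\lhd t$, where $t$ and the entries of $\Gamma$ are products of variables. As $t$ is not nullable, $\Gamma\neq\eps$. Both have a single branch, say $(x,\Sigma)$ and $(x,t_1,\ldots,t_k)$, and as terms $\Pi(\Gamma)=\Pi(x,\Sigma)$ and $t=\Pi(x,t_1,\ldots,t_k)$. If $k=0$, then $\Sigma\lhd1$ forces $\Sigma=\eps$. Otherwise all blocks are nonempty, and the derivation in (b)$\Rightarrow$(c) only applies (A5) to subterms. This proves the first claim.

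The unit laws reduce every term in $\circ,1$ to $1$ or to a product of variables. A product differs from $1$ when all variables are empty, so the second claim follows from the antisymmetry of the Tamari order. For the third, take a disjoint union of counterexamples, one for each pair of bracketings.
\end{proof}

\section{Arbitrary Terms}

The constant $\emptyset$ lets a term extract the facts of a program. We first settle inclusions between fact terms, and then reduce the general case to these and to Theorem~\ref{thm:positive}.

\subsection{Facts}

Let $\Gamma\sqsubseteq_0\Delta$ hold for all strings. Let $\Gamma\sqsubseteq_{n+1}\Delta$ mean that for every branch $(x,\Sigma)$ of $\Gamma$ there is a branch $(x,\Theta)$ of $\Delta$ with $\Sigma\sqsubseteq_n\Theta$. Write $\Gamma\sqsubseteq\Delta$ if $\Gamma\sqsubseteq_n\Delta$ for all $n$. This is the usual simulation preorder.

\begin{proposition}\label{prop:facts}
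The inclusion $f(\Gamma)\subseteq f(\Delta)$ is valid iff $\Gamma\sqsubseteq\Delta$ iff $f(\Gamma)\leq f(\Delta)$.
\end{proposition}
\begin{proof}
If $\Gamma\sqsubseteq_n\Delta$ and $n>\#\Gamma$, then $f(\Gamma)\leq f(\Delta)$ by \eqref{equ:expandf} and induction on $n$. Derivable inclusions are valid. It remains to refute the inclusion if $\Gamma\not\sqsubseteq_n\Delta$, which we also do by induction on $n$. Choose a branch $(x,\Sigma)$ of $\Gamma$ such that $\Sigma\not\sqsubseteq_{n-1}\Theta$ for every branch $(x,\Theta)$ of $\Delta$. For each such $\Theta$ there is an assignment with an atom $c_\Theta\in f(\Sigma)-f(\Theta)$. Form their disjoint union, add a new atom $a$, and add to $x$ the rule with head $a$ whose body consists of all the $c_\Theta$. By Fact~\ref{fact:local} and \eqref{equ:expandf}, we have $a\in f(\Gamma)-f(\Delta)$.
\end{proof}

\subsection{Separating the Facts}

For a variable $x$ and a string $\Gamma$, introduce a new variable $\langle x,\Gamma\rangle$. Put
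\[
\langle x,\Gamma\rangle\preceq\langle y,\Delta\rangle\quad\text{iff}\quad x=y\text{ and }\Gamma\sqsubseteq\Delta.
\]
For a term $w$ in the new variables, let $\overline w$ be obtained by substituting $x\,f(\Gamma)^\ast$ for each $\langle x,\Gamma\rangle$. Thus $\langle x,\Gamma\rangle$ stands for $x$ with permission to delete body atoms which $\Gamma$ can prove. By Proposition~\ref{prop:facts}, the substitution turns $\preceq$ into $\leq$.

Define a term $t[\Gamma]$ in the new variables by
\begin{gather*}
x[\Gamma]:=\langle x,\Gamma\rangle,\qquad 1[\Gamma]:=1,\qquad\emptyset[\Gamma]:=\emptyset,\\
(u\cup v)[\Gamma]:=u[\Gamma]\cup v[\Gamma],\qquad (uv)[\Gamma]:=u[v,\Gamma]\circ v[\Gamma],
\end{gather*}
where a summand $\emptyset$ is dropped and a product with a factor $\emptyset$ is replaced by $\emptyset$. So $t[\Gamma]$ is either $\emptyset$ or positive. These simplifications do not affect values under admissible assignments, since all such values are proper programs.

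\begin{lemma}\label{lem:separate}
We have $t\,f(\Gamma)^\ast\approx f(t,\Gamma)\cup\overline{t[\Gamma]}$. In particular, $t\approx f(t)\cup\overline{t[\eps]}$.
\end{lemma}
\begin{proof}
We use induction on $t$, and put $d=f(\Gamma)$. For a variable, the claim says that $xd\leq xd^\ast$. The cases of $1$, $\emptyset$ and unions follow from (A1)--(A3). For $t=uv$, put $c=vd=f(v,\Gamma)$, $u'=\overline{u[v,\Gamma]}$ and $v'=\overline{v[\Gamma]}$. By (A6), $uc\approx f(t,\Gamma)$. By (A7) and induction,
\[
(uv)d^\ast\approx u(vd^\ast)\approx u(c\cup v').
\]
This finishes the case $v[\Gamma]=\emptyset$. Otherwise \eqref{equ:leftzero}, (A8) and induction give
\[
u(c\cup v')\approx u(c^\ast v')\approx(uc^\ast)v'\approx(uc\cup u')v'\approx uc\cup u'v'.
\]
If $u[v,\Gamma]=\emptyset$, the last summand vanishes by (A2), as required.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $s\subseteq t$ is valid, then $s[\eps]\subseteq t[\eps]$ holds under all admissible assignments.
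\end{lemma}
\begin{proof}
Let $\Lambda$ be the finite set of new variables met in the recursions defining $s[\eps]$ and $t[\eps]$. By Proposition~\ref{prop:facts} and Fact~\ref{fact:local}, there is an assignment $x\mapsto Q_x$ over an alphabet $D$ with the following property. If $F_\Gamma\subseteq D$ denotes the value of $f(\Gamma)$, then
\begin{equation}\label{equ:generic}
F_\Gamma\subseteq F_\Delta\text{ implies }\Gamma\sqsubseteq\Delta,\qquad\text{whenever }\langle x,\Gamma\rangle,\langle x,\Delta\rangle\in\Lambda.
\end{equation}
Let $\lambda\mapsto P_\lambda$ be an admissible assignment to the new variables over an alphabet $A$ disjoint from $D$. Assign to each original variable $x$ the program
\[
Q_x\cup\{a\leftarrow B\cup F_\Gamma\mid\langle x,\Gamma\rangle\in\Lambda,\ a\leftarrow B\in P_{\langle x,\Gamma\rangle}\}
\]
over $A\cup D$. We evaluate terms in the new variables over $A$, and terms in the original variables over $A\cup D$. Fact~\ref{fact:local} applies to $D$, so $f(\Gamma)\cap D=F_\Gamma$. It follows that $P_{\langle x,\Gamma\rangle}\subseteq x\,f(\Gamma)^\ast$ for $\langle x,\Gamma\rangle\in\Lambda$. By monotonicity and Lemma~\ref{lem:separate},
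\[
s[\eps]\subseteq\overline{s[\eps]}\subseteq s\subseteq t.
\]
It now suffices to prove the following claim and apply it to $t$ and $\eps$. Let $w[\Delta]$ be met in the recursion defining $t[\eps]$. If $a\leftarrow C$ is a rule of $w$ with $a\in A$ and $C\cap D\subseteq F_\Delta$, then $a\leftarrow C\cap A$ is a rule of $w[\Delta]$.

We use induction on $w$. The cases of $1$, $\emptyset$ and unions are immediate. If $w=x$, then $C=B\cup F_\Gamma$ with $a\leftarrow B\in P_{\langle x,\Gamma\rangle}$ and $F_\Gamma\subseteq F_\Delta$. By \eqref{equ:generic} and admissibility, $a\leftarrow B\in P_{\langle x,\Delta\rangle}$.

If $w=uv$, let the rule arise from $a\leftarrow B$ in $u$ and rules $b\leftarrow C_b$ in $v$. For $b\in B\cap D$ we have $C_b\subseteq C\cap D\subseteq F_\Delta$, so $b\in F_{(v,\Delta)}$. By induction, $a\leftarrow B\cap A$ is a rule of $u[v,\Delta]$, and $b\leftarrow C_b\cap A$ is a rule of $v[\Delta]$ for each $b\in B\cap A$. Composing these rules gives $a\leftarrow C\cap A$.
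\end{proof}

\subsection{Completeness and Decidability}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat inclusions. Consider the condition
\begin{equation}\label{equ:criterion}
s\sqsubseteq t,\quad\text{and either $s[\eps]=\emptyset$, or $s[\eps]$ and $t[\eps]$ are positive and $s[\eps]\lhd t[\eps]$.}
\end{equation}
Suppose that $s\subseteq t$ is valid. Then so is $s\emptyset\subseteq t\emptyset$, and $s\sqsubseteq t$ by Proposition~\ref{prop:facts}. If $s[\eps]$ is positive, then it is nonempty when every new variable is assigned the unit program over one atom. By Lemma~\ref{lem:transfer}, $t[\eps]$ is then positive too, and Theorem~\ref{thm:positive} gives $s[\eps]\lhd t[\eps]$. So \eqref{equ:criterion} holds.

Suppose that \eqref{equ:criterion} holds. Then $f(s)\leq f(t)$ by Proposition~\ref{prop:facts}. Moreover $\overline{s[\eps]}\leq\overline{t[\eps]}$. This is trivial if $s[\eps]=\emptyset$. Otherwise, apply the substitution to the derivation in Theorem~\ref{thm:positive}(c); its hypotheses become derivable inclusions. Lemma~\ref{lem:separate} now gives $s\leq t$. Together with Proposition~\ref{prop:sound}, this shows that validity, derivability and \eqref{equ:criterion} are equivalent.

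It remains to check \eqref{equ:criterion} in polynomial time. There are linearly many stacks of $s$ and $t$, and their branches are found by a search along the moves. On these stacks and $\eps$, the relations $\sqsubseteq_n$ decrease, and they stabilize after at most quadratically many rounds. This computes $s\sqsubseteq t$ and the preorder on the relevant new variables. Each of these variables can be named by an occurrence in $s$ or $t$, so $s[\eps]$ and $t[\eps]$ have linear size.

The recursion for $s[\eps]\lhd t[\eps]$ meets only pairs $(\Gamma,u)$ in which $\Gamma$ is a prefix of a stack of $s[\eps]$, and $u$ is $1$ or a subterm of $t[\eps]$. Indeed, such prefixes are closed under moves and under taking blocks. We tabulate these polynomially many pairs in order of increasing $\#\Gamma$. For two given branches, we find a division into blocks by computing, for $j=1,\ldots,k$ in turn, which prefixes of $\Sigma$ can be divided into blocks for $t_1,\ldots,t_j$. This takes polynomially many table lookups.
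\end{proof}

A \emph{multirelation} on an arbitrary set $X$ is a subset of $X\times2^X$. If pairs are read as rules, then \eqref{equ:comp} is Peleg's composition, and the multirelations on a finite set are the programs over it.

\begin{corollary}\label{cor:multi}
The axioms (A1)--(A8) form a basis for the identities in $\circ,\cup,\emptyset,1$ of the multirelations on any infinite set. An identity in this signature which fails on some set fails on a finite set.
\end{corollary}
\begin{proof}
With the axiom of choice, Proposition~\ref{prop:sound} and Fact~\ref{fact:local} hold for arbitrary sets by the same proofs. An underivable identity has a finite counterexample by Theorem~\ref{thm:main}, and Fact~\ref{fact:local} lets us place it inside any infinite set.
\end{proof}

\section{Least Models}

We now allow terms $u^\omega$. Identities can then also express that two program expressions always have the same least model.

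\begin{theorem}\label{thm:omega}
It is decidable in polynomial time whether an identity between terms in $\circ,\cup,\emptyset,1,{}^\omega$ holds for all programs over all finite alphabets.
\end{theorem}
\begin{proof}
Add the move $(u^\omega,\Gamma)\move(u,u^\omega)$, and define branches and $\sqsubseteq$ as before. For an occurrence inside the argument of an $\omega$, form the continuation within the innermost such argument $u$, and end it with $u^\omega$. We also count the strings $(u^\omega)$ as stacks. There are still linearly many stacks, with the same closure properties, so $\sqsubseteq$ can still be computed on them in polynomial time. Fact~\ref{fact:local} remains true, because $u^\omega$ is the union of $\emptyset,\ u\emptyset,\ u(u\emptyset),\ldots$

We first show that $f(\Gamma)\subseteq f(\Delta)$ is still valid iff $\Gamma\sqsubseteq\Delta$. Fix an assignment, and define increasing sequences of interpretations by
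\[
J^0_\Gamma:=\emptyset,\qquad J^{n+1}_\Gamma:=\bigcup xJ^n_\Sigma,\qquad J_\Gamma:=\bigcup_nJ^n_\Gamma,
\]
where $(x,\Sigma)$ ranges over the branches of $\Gamma$. We claim that $J_\Gamma=f(\Gamma)$. A move $\Gamma\move\Gamma'$ implies $f(\Gamma')\subseteq f(\Gamma)$, so $J_\Gamma\subseteq f(\Gamma)$. It also implies $J_{\Gamma'}\subseteq J_\Gamma$, and we have $J_{(x,\Sigma)}=xJ_\Sigma$. From these two facts we obtain $wJ_\Gamma\subseteq J_{(w,\Gamma)}$ for all $\Gamma$ by induction on $w$. Only the case $w=u^\omega$ needs an argument. Here
\[
uJ_{(u^\omega)}\subseteq J_{(u,u^\omega)}\subseteq J_{(u^\omega)},
\]
so $u^\omega\subseteq J_{(u^\omega)}$, and hence $u^\omega J_\Gamma=u^\omega=uu^\omega\subseteq J_{(u,u^\omega)}\subseteq J_{(u^\omega,\Gamma)}$. Induction on the length of $\Gamma$ now gives $f(\Gamma)\subseteq J_\Gamma$, which proves the claim.

Since $\Gamma\sqsubseteq_n\Delta$ implies $J^n_\Gamma\subseteq J^n_\Delta$, the relation $\Gamma\sqsubseteq\Delta$ implies validity. The claim also shows that the two sides of \eqref{equ:expandf} always have the same value. So the counterexample construction in Proposition~\ref{prop:facts} gives the converse.

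Now put $u^\omega[\Gamma]:=\emptyset$. The identity in Lemma~\ref{lem:separate} remains valid, since for $t=u^\omega$ both sides equal $u^\omega$. Lemma~\ref{lem:transfer} also remains true. Indeed, under the assignment in its proof, an induction on terms shows that every rule with head in $A$ has a body atom in $A$. For $u^\omega$ this holds because $uD\subseteq D$ gives $u^\omega\subseteq D$. So the new case of the claim in that proof is vacuous. The proof of Theorem~\ref{thm:main}, with valid inclusions in place of derivable ones, now shows that $s\subseteq t$ is valid iff \eqref{equ:criterion} holds. This condition is checked as before.
\end{proof}

\section{Related Work}

\citet{Antic20} introduced the algebra studied here and established the laws (A2)--(A4) and (A6). His later papers treat Green's relations \citep{Antic23}, further operations on programs \citep{Antic26a} and the associative algebra of Krom programs \citep{Antic26b}. His main structural theorem says that programs form a unital magma. Corollary~\ref{cor:tamari} shows that no smaller variety of unital magmas would do for all alphabets.

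\citet{FS15,FS16} axiomatize several algebras of multirelations under Peleg's composition and prove their axioms sound. Axioms (A1)--(A4) define their proto-dioids. They also prove (A5) and note that it is independent of their axioms. \citet{FKST17} show that associativity holds when the third factor is union-closed, which covers (A6) and (A7). We have not seen (A8) stated, but it is elementary. What is new here is that no further laws are needed. Furusawa and Struth also study parallel composition and domain operations, about which our theorems say nothing.

Identifying programs with the same immediate consequence operator leads to the associative algebra of monotone operators. Its identities, with a dual operation as well, were axiomatized as the algebra of games by \citet{Goranko03} and \citet{Venema03}. Proposition~\ref{prop:facts} and its extension to least models belong to this associative setting. They are instances of the familiar link between simulation and algebras without left-distributivity \citep[cf.][]{McIver11}, and we do not regard them as new. Example~\ref{exa:collision} is an inclusion which holds for operators and fails for programs.

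The branches of a term are a version of the partial derivatives of \citet{Antimirov96} in which brackets are retained. The division into blocks in Definition~\ref{def:cover} follows the sequent calculus for the Tamari order of \citet{Zeilberger19}, where a string also stands for its left-bracketed product. \citet{Veltri24} study related calculi with additive connectives. These works analyze derivability from a semi-associative law. Lemmas~\ref{lem:rerun} and~\ref{lem:split} provide the counterexamples needed to show that, for positive terms, derivability coincides with truth for programs.

\section{Future Work}

\citet{Antic20} also defines the Kleene star $P^\ast=\bigcup_{n\geq0}P^n$, with left-bracketed powers. The proof of Lemma~\ref{lem:split} uses a bound on the ranks in the rerun, and the star removes this bound. The next example shows that this matters.

\begin{example}\label{exa:star}
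For all programs $P,Q,R$,
\begin{equation}\label{equ:star}
P(Q\cup R)\subseteq\big(P(1\cup Q(1\cup R)^\ast)\big)(1\cup R).
\end{equation}
Let a rule on the left arise from $a\leftarrow B$ in $P$ and rules $b\leftarrow C_b$, taken from $Q$ for $b\in B_Q$ and from $R$ for $b\in B_R=B-B_Q$. For each $b\in B_Q$, start from $C_b$. As long as the current set contains an atom $c\in B_R$ not yet resolved for this $b$, replace $c$ by $C_c$. Let $D_b$ be the resulting set and $E_b$ the set of resolved atoms. Then $b\leftarrow D_b$ belongs to $Q(1\cup R)^\ast$ by \eqref{equ:group}, and
\[
D_b\cap B_R\subseteq E_b,\qquad D_b\cup E_b=C_b\cup\bigcup_{c\in E_b}C_c.
\]
So the first factor on the right of \eqref{equ:star} contains $a\leftarrow B_R\cup\bigcup_bD_b$. Resolving exactly the atoms of $B_R-\bigcup_bE_b$ with $R$ gives the body $\bigcup_{b\in B}C_b$, as required.

If the star in \eqref{equ:star} is replaced by any fixed finite union of powers, the inclusion is no longer valid. This follows from Theorem~\ref{thm:positive} exactly as in Example~\ref{exa:collision}.
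\end{example}

\begin{problem}
Is validity decidable for identities in $\circ,\cup,\emptyset,1$ and the Kleene star?
\end{problem}

A second question concerns a fixed alphabet. The programs over it form a finite algebra, which satisfies more identities than those considered here. We do not know for which alphabets this algebra is finitely based.

\section{Conclusion}

We have given a finite basis and a polynomial-time decision procedure for the identities of composition, union, the empty program and the unit program which hold over all finite alphabets. Beyond the elementary laws, brackets may always be moved to the right to obtain an inclusion, and they may be moved in both directions in three situations involving interpretations. Every valid identity in these operations follows from this.

\end{document}
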